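\documentclass[11pt]{article}

\usepackage[margin=1.02in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spr}{\operatorname{spr}}
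\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\trans}{{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\NAG}{\mathrm{NAG}}

\title{\textbf{The Exact Contraction Region of\\ Stochastic Nesterov Acceleration:}\\
Worst-Case Rates, Heavy Tails, and Non-Unique Invariant Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the stochastic Nesterov method with constant step $\gamma$ and momentum $\beta$ forgets its initialization, over all losses whose mean is $\mu$-strongly convex and whose gradient is $L$-Lipschitz in $L^p$. At $p=2$, the worst-case contraction rate is exactly the value of two $2\times2$ matrix inequalities. This rate is below one if and only if $\gamma L<2(1+\beta)/(1+2\beta)$ and an explicit cubic is positive on $(0,2)$. When the first condition holds and the cubic takes a negative value, we construct a smooth finite-sum loss in the class whose recursion has uncountably many invariant laws.

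For every $p>1$, including infinite-variance gradients, the threshold below which all steps guarantee contraction is asymptotic to $(1-\beta)^2/(\sqrt L-\sqrt\mu)^2$ as $\beta\uparrow1$. We also give an explicit step-size interval that is optimal up to a factor depending only on $p$, uniformly in $\beta$ and in $L/\mu\geq2$. These results replace the sufficient conditions of Wu (2026) by sharp ones under the same assumptions.
\end{abstract}

\noindent\textbf{Keywords:} Nesterov momentum; geometric moment contraction; worst-case stability; invariant laws; heavy tails; linear matrix inequalities.

\noindent\textbf{MSC 2020:} 60J05; 60G10; 62L20; 90C15; 93E15.

\section{Introduction}

Nesterov's method \citep{Nes83,Nes04} is often run with sampled gradients and fixed parameters:
\begin{equation}
 Y_k=\Theta_k+\beta(\Theta_k-\Theta_{k-1}),\qquad
 \Theta_{k+1}=Y_k-\gamma G(Y_k,X_{k+1}).
 \label{eq:nag}
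\end{equation}
Here $G=\nabla_\theta g$ and the data $X_k$ are i.i.d. The pair $(\Theta_k,\Theta_{k-1})$ is a Markov chain, and inference from its orbit requires that it forget its starting point. Geometric moment contraction (GMC) expresses this requirement: two copies fed the same data approach each other geometrically in $L^p$.

\citet{Wu26} proved GMC for \eqref{eq:nag} when the mean gradient is $\mu$-strongly monotone and $G$ is $L$-Lipschitz in $L^p$. At $p=2$, Theorem~5.1 of that paper requires
\begin{equation}
 \gamma<\Gamma_{\NAG}:=\frac{2\mu(1-\beta)^2}{L^2(1-\beta+2\beta^2)}.
 \label{eq:wu}
\end{equation}
For general $p$, its Theorem~4.1 covers momenta $\beta<\mu/(\mu+L)$, and its Theorem~5.5 covers all momenta at very small steps. A scalar example gives a necessary condition $\gamma<\Gamma_{\rm sc}$, but $\Gamma_{\rm sc}/\Gamma_{\NAG}\to\infty$ as $\beta\uparrow1$. Two problems are left open there: to find the worst case among nonlinear multivariate models, and to obtain a useful region for all momenta under a fractional moment. We solve the first in mean square and answer the second with matching bounds.

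\subsection{Main contributions}

Let $\Gamma_p$ be the largest number such that every step $\gamma<\Gamma_p$ gives $L^p$ GMC for every model in the class.

\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item \textbf{The exact mean-square rate and region.}
The worst-case $L^2$ rate equals the best rate of a quadratic norm shared by two scalar models. One has curvature $L$, and the other has random curvature $\mu\pm\sqrt{L^2-\mu^2}$. An explicit cubic decides whether this rate is below one (Theorem~\ref{thm:main}).

\item \textbf{Loss of uniqueness outside the region.}
The converse is not tied to a choice of metric. Past the boundary we construct a loss for which two synchronous orbits keep a constant distance along every data sequence. Its invariant law is not unique, and its averaged iterates remember the initial state.

\item \textbf{Sharp thresholds for every $p>1$.}
Theorems~\ref{thm:lp} and~\ref{thm:sharp} give
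\[
 \Gamma_p\sim\frac{(1-\beta)^2}{(\sqrt L-\sqrt\mu)^2}\quad(\beta\uparrow1),
 \qquad
 \Gamma_p\asymp_p\frac{1-\beta}{L}\min\Big\{1-\beta,\ \Big(\frac\mu L\Big)^{1/(\min\{p,2\}-1)}\Big\}.
\]
The second relation is uniform over $0<\beta<1$ and $L\geq2\mu$. Thus the order $(1-\beta)^2$, which \citet{Wu26} attributes to the metric, is unavoidable over the class whenever $L>\mu$.

\item \textbf{Monotone operators.}
If $G$ need not be a gradient, the exact mean-square region is that of a planar rotation (Theorem~\ref{thm:op}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Explicit all-momentum step-size guarantees. In the first four rows, the last column is the exact asymptotic value of $\Gamma_p$. The last two rows use $(\mu,L,\beta)=(1,1.5,0.9)$.}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
Regime & \citet{Wu26} & This paper\\
\midrule
$p=2$, $\beta\uparrow1$ & $(1-\beta)^2\mu/L^2$ & $(1-\beta)^2/(\sqrt L-\sqrt\mu)^2$\\
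$p>2$, $\beta\uparrow1$ & order $(1-\beta)^3$ & $(1-\beta)^2/(\sqrt L-\sqrt\mu)^2$\\
$1<p<2$, $\beta\uparrow1$ & order $(1-\beta)^{(p+1)/(p-1)}$ & $(1-\beta)^2/(\sqrt L-\sqrt\mu)^2$\\
$p=2$, $L/\mu\to\infty$ & $\Gamma_{\NAG}$ & $2\mu(1-\beta)/L^2$\\
$p=2$, certified step & $0.0052$ & $0.3$\\
$p=1.4$, certified step & $1.5\times10^{-10}$ & $2\times10^{-3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Positioning relative to the literature}

\paragraph{Moment contraction for stochastic gradient methods.}
GMC was developed by \citet{WS04} and verified for SGD at every order $p>1$ by \citet{LLRW26}. The closest work is \citet{Wu26}, from which we take the assumptions, the energy used in Theorem~\ref{thm:lp}, and the passage from contraction to limit theory. \citet{LZW26} give sufficient conditions for heavy ball. Exact mean-square criteria for scalar or commuting random quadratics appear in the last two papers and in \citet{Sharma26}. Our results show that the scalar model is not the worst case at high momentum.

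\paragraph{Quadratic certificates and their converses.}
Matrix inequalities for momentum methods were developed by \citet{LRP16}, and for monotone games by \citet{ZBLG21}. Our duality step follows the lossless $S$-procedure \citep{Dines41,MT93} and the storage functions of \citet{Willems72}. Duality yields only an adversarial signal. The main new step is to realize that signal with one fixed loss and i.i.d.\ data. We do so by storing recent data in a bank of linear filters, an idea related to \citet{BC85}. Extremal functions for deterministic convergence to the minimizer, a different question, are constructed by \citet{GTD23} and \citet{PS26}.

\paragraph{Kinetic Langevin dynamics.}
\citet[Proposition~4]{Mon20} identified $\sqrt L-\sqrt\mu$ as the critical friction for contraction of the kinetic Langevin diffusion in a quadratic norm. The constant in Theorem~\ref{thm:sharp}(a), and the norm in its proof, are the counterparts of that result. Here time is discrete, the curvature may be random and heavy-tailed, and the obstruction applies to every norm.

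\section{Setup and the one-step contraction module}

Throughout, $0<\beta<1$, $\gamma>0$ and $0<\mu<L$. The case $L=\mu$ is linear \citep[Proposition~10.8]{Wu26}. Put
\[
 \delta=1-\beta,\qquad \tau=\gamma/\delta,\qquad \ell_\beta=\frac{2(1+\beta)}{1+2\beta}.
\]
We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}_p$ for the $L^p$ norm, $\spr$ for the spectral radius, and $\cF_k=\sigma(X_j:j\leq k)$. A \emph{model} consists of a dimension $d$, a law for $X_0$, and a measurable loss $g(\theta,x)$ differentiable in $\theta\in\R^d$. Let $m(\theta)=\E G(\theta,X_0)$.

\begin{assumption}[Mean strong monotonicity]\label{ass:mono}
For all $\theta,\theta'$, we have $\ip{m(\theta)-m(\theta')}{\theta-\theta'}\geq\mu|\theta-\theta'|^2$.
\end{assumption}

\begin{assumption}[Lipschitz continuity in $L^p$]\label{ass:lip}
For all $\theta,\theta'$, we have $G(\theta,X_0)\in L^p$ and $\norm{G(\theta,X_0)-G(\theta',X_0)}_p\leq L|\theta-\theta'|$.
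\end{assumption}

For $1<p<\infty$, let $\cM_p$ be the class of models, in all finite dimensions, that satisfy both assumptions. It shrinks as $p$ grows. Let $Z_k^z=(\Theta_k,\Theta_{k-1})$ be the orbit started at $z$.

\begin{definition}[Rate and GMC]
A model has $L^p$ rate $r>0$ if there is $C<\infty$ such that $\norm{Z_k^z-Z_k^{z'}}_p\leq Cr^k|z-z'|$ for all $z,z',k$, when both orbits use the same data. It is $L^p$ GMC if it has a rate $r<1$.
\end{definition}

Let $x_k$, $y_k$ and $h_{k+1}$ be the differences of $\Theta_k$, $Y_k$ and $G(Y_k,X_{k+1})$ between two such orbits. Then
\[
 y_k=(1+\beta)x_k-\beta x_{k-1},\qquad x_{k+1}=y_k-\gamma h_{k+1}.
\]
For a single step we write $x',x,x^+,y,h$ for $x_{k-1},x_k,x_{k+1},y_k,h_{k+1}$. With $v=(x-x')/\delta$, the standard slow coordinate is $y+\beta^2v$, and
\begin{equation}
 (y+\beta^2v)^+=y+\beta^2v-\tau h,\qquad v^+=\beta v-\tau h.
 \label{eq:slow}
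\end{equation}
Call a random vector $h$ with mean $\bar h$ \emph{$p$-admissible at $y$} if
\begin{equation}
 \ip{\bar h-\mu y}{\bar h-Ly}\leq0,\qquad \norm h_p\leq L|y|.
 \label{eq:adm}
\end{equation}

\begin{lemma}[The mean lies in a sector]\label{lem:sector}
In every model of $\cM_p$, conditionally on $\cF_k$, the vector $h_{k+1}$ is $p$-admissible at $y_k$. The first inequality in \eqref{eq:adm} holds if and only if $\bar h=By$ for a symmetric matrix $B$ with spectrum in $[\mu,L]$.
\end{lemma}

\begin{proof}
Integration along segments and Fubini's theorem show that $m$ is the gradient of $\E\{g(\theta,X_0)-g(0,X_0)\}$. This function is $\mu$-strongly convex, and $m$ is $L$-Lipschitz. The first inequality in \eqref{eq:adm} is the co-coercivity inequality for such functions \citep[Theorem~2.1.12]{Nes04}. It can be rewritten as $|\bar h-\frac{L+\mu}2y|\leq\frac{L-\mu}2|y|$. Every vector of length at most $|y|$ is the image of $y$ under a symmetric orthogonal matrix times a number in $[0,1]$. This produces $B$. The converse follows by diagonalizing $B$.
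\end{proof}

Let $c=(1+\beta,-\beta)^\trans$. For $a\in[\mu,L]$ and a symmetric $2\times2$ matrix $P$, define
\[
 A(a)=\begin{pmatrix}(1+\beta)(1-\gamma a)&-\beta(1-\gamma a)\\1&0\end{pmatrix},
 \qquad
 \cT_a(P)=A(a)^\trans PA(a)+\gamma^2(L^2-a^2)P_{11}cc^\trans,
\]
and $V_P(x,x')=P_{11}|x|^2+2P_{12}\ip x{x'}+P_{22}|x'|^2$. For any real $a$, the matrix $A(a)$ is Schur stable exactly when $0<\gamma a<\ell_\beta$ \citep[Theorem~10.1]{Wu26}. For scalars $x,x'$,
\begin{equation}
 V_{\cT_a(P)}(x,x')=P_{11}(1-2\gamma a+\gamma^2L^2)y^2+2P_{12}(1-\gamma a)xy+P_{22}x^2.
 \label{eq:T}
\end{equation}
So $\cT_a$ is affine in $a$. It describes one step with a scalar curvature of mean $a$ and second moment $L^2$. Consider the inequalities
\begin{equation}
 P\succ0,\qquad \cT_\mu(P)\preceq r^2P,\qquad \cT_L(P)\preceq r^2P.
 \label{eq:lmi}
\end{equation}

\begin{lemma}[Two scalar models suffice]\label{lem:step}
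If \eqref{eq:lmi} holds and $h$ is $2$-admissible at $y$, then $\E V_P(x^+,x)\leq r^2V_P(x,x')$.
\end{lemma}

\begin{proof}
Write $\bar h=By$ as in Lemma~\ref{lem:sector}. Since $P_{11}>0$,
\[
 \E V_P(x^+,x)\leq P_{11}\{|y|^2-2\gamma\ip{By}y+\gamma^2L^2|y|^2\}+2P_{12}\ip{y-\gamma By}x+P_{22}|x|^2.
\]
In an eigenbasis of $B$, the right side is a sum of terms \eqref{eq:T} with $a\in[\mu,L]$. By affinity, $\cT_a(P)\preceq r^2P$ for each such $a$.
\end{proof}

\section{The exact mean-square contraction region}

Let $r_\star$ be the infimum of the $r>0$ for which \eqref{eq:lmi} has a solution. For $0<u<2$, put $\nu(u)=1+2\beta(1+\beta)u$ and
\begin{equation}
\begin{split}
 \Psi(u)={}&(1+\beta)^2u^2+\frac{\{\gamma^2L^2\nu(u)-2(1+\beta)u(\delta+\beta u)\}^2}{4\beta^2u(2-u)}\\
 &-\frac{\gamma(\mu+L)}2\{(1+\gamma^2L^2)\nu(u)-1\}+\gamma^2\mu L\,\nu(u).
\end{split}
\label{eq:Psi}
\end{equation}
The quartic terms of $u(2-u)\Psi(u)$ cancel, so $\Psi$ has the sign of a polynomial of degree at most three. If $\gamma L<\ell_\beta$, then $\Psi\to\infty$ at both endpoints, and we set $\Delta=\min_{0<u<2}\Psi(u)$.

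\begin{theorem}[Exact rate and exact region]\label{thm:main}
If $\gamma L\geq\ell_\beta$, the loss $L\theta^2/2$ is not GMC. If $\gamma L<\ell_\beta$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item For each $r>r_\star$ there is $P\succ0$ such that, in every model of $\cM_2$,
\[
 \E\{V_P(x_{k+1},x_k)\mid\cF_k\}\leq r^2V_P(x_k,x_{k-1}).
\]
Hence every model of $\cM_2$ has $L^2$ rate $r$. For each $r<r_\star$ and each $p>1$, some model of $\cM_p$ does not have $L^p$ rate $r$.
\item $r_\star<1$ if and only if $\Delta>0$.
\item Let $\Delta<0$ and $p>1$. Some model of $\cM_p$, with $C^\infty$ losses and $X_0$ uniform on a finite set, has uncountably many mutually singular, compactly supported invariant laws. It also has two initial states such that, for every data sequence, $|x_k|$ is a positive constant and $|n^{-1}\sum_{k=1}^nx_k|$ is bounded away from zero.
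\end{enumerate}
In particular, the models of $\cM_2$ share an $L^2$ rate below one if and only if $\gamma L<\ell_\beta$ and $\Delta>0$.
\end{theorem}

The function $\Psi$ arises from steps that leave all second moments unchanged.

\begin{lemma}[Moment-preserving steps]\label{lem:gram}
Let $x,x'$ be unit vectors with $\ip x{x'}=1-u$, where $0<u<2$. If $\norm h_2=L|y|$, then $\E V_P(x^+,x)=V_P(x,x')$ for all symmetric $P$ if and only if
\begin{equation}
 \gamma\ip{\bar h}x=(1+\beta)u,\qquad 2\gamma\ip{\bar h}y=(1+\gamma^2L^2)\nu(u)-1.
 \label{eq:gram}
\end{equation}
If a vector $\bar h$ satisfies \eqref{eq:gram} and $\bar h^\perp$ is its component orthogonal to $x$ and $x'$, then
\begin{equation}
 \gamma^2\ip{\bar h-\mu y}{\bar h-Ly}=\Psi(u)+\gamma^2|\bar h^\perp|^2.
 \label{eq:Psi-id}
\end{equation}
\end{lemma}

\begin{proof}
We have $|y|^2=\nu(u)$ and $\ip yx=1+\beta u$. The two equations in \eqref{eq:gram} therefore say that $\E\ip{x^+}x=1-u$ and $\E|x^+|^2=1$. Next, $y_\perp=y-(1+\beta u)x$ is orthogonal to $x$, and $|y_\perp|^2=\beta^2u(2-u)$. By \eqref{eq:gram},
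\[
 2\gamma\ip{\bar h}{y_\perp}=\gamma^2L^2\nu(u)-2(1+\beta)u(\delta+\beta u).
\]
So the first line of \eqref{eq:Psi} equals $\gamma^2(|\bar h|^2-|\bar h^\perp|^2)$. The second line equals $\gamma^2\{\mu L|y|^2-(\mu+L)\ip{\bar h}y\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion is the Schur criterion for $A(L)$. Assume $\gamma L<\ell_\beta$, so that $\spr A(L)<1$. The counterexamples come from Proposition~\ref{prop:ext}, which is proved independently in the next section.

(a) The upper bound follows from Lemmas~\ref{lem:sector} and~\ref{lem:step}. Let $r<r_\star$. If $r<\spr A(L)$, use the loss $L\theta^2/2$. Otherwise apply Proposition~\ref{prop:ext} with some $\rho\in(r,r_\star)$. In the resulting model, for every $k$ there are $z\neq z'$ with $|Z_k^z-Z_k^{z'}|=\rho^k|z-z'|$ for all data. This excludes the rate $r$.

(b) Suppose $\Psi(u)\leq0$ for some $u$. Take $x,x'\in\R^2$ as in Lemma~\ref{lem:gram}, and solve \eqref{eq:gram} for $\bar h\in\R^2$. By \eqref{eq:Psi-id}, $\bar h$ satisfies the first inequality in \eqref{eq:adm}, so $|\bar h|\leq L|y|$. Add centered noise to obtain $\norm h_2=L|y|$. This admissible step preserves every $V_P$ in mean, so Lemma~\ref{lem:step} forces $r_\star\geq1$.

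Conversely, suppose $r_\star\geq1$. No symmetric $P$ makes both $P-\cT_\mu(P)$ and $P-\cT_L(P)$ positive definite. Indeed, such a $P$ would be positive definite by the stability of $A(L)$, and would solve \eqref{eq:lmi} with some $r<1$. Separate the subspace of these pairs from the open cone of pairs of positive-definite matrices. We obtain $C_\mu,C_L\succeq0$, not both zero, with
\[
 \sum_{a\in\{\mu,L\}}\tr[C_a\{P-\cT_a(P)\}]=0\quad\text{for all symmetric }P.
\]
Choose $x_a,x_a'\in\R^2$ with Gram matrix $C_a$, and let $y_a=(1+\beta)x_a-\beta x_a'$. With a fair random sign $\epsilon$, set
\[
 x=(x_\mu,x_L),\qquad x'=(x'_\mu,x'_L),\qquad h=\big((\mu+\epsilon\sqrt{L^2-\mu^2})\,y_\mu,\ Ly_L\big).
\]
Then $h$ is $2$-admissible, $\norm h_2=L|y|$, and $\E V_P(x^+,x)=V_P(x,x')$ for all $P$. After rescaling, $\E|x^+|^2=|x|^2=|x'|^2=1$ and $\E\ip{x^+}x=\ip x{x'}=1-u$ for some $u\in[0,2]$.

If $u=0$, then $x^+=x=x'=y$, so $h=0$. This contradicts $\norm h_2=L$. If $u=2$, then $x^+=x'=-x$, so $y=(1+2\beta)x$ and $\gamma h=2(1+\beta)x$. This gives $\gamma L=\ell_\beta$, which is excluded. Hence $0<u<2$, and Lemma~\ref{lem:gram} gives $\Psi(u)\leq0$.

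(c) Let $\Psi(u)<0$. This remains true when $L$ is replaced by a slightly smaller $L'>\mu$. The first construction in (b), applied to $(\mu,L')$, gives a moment-preserving step with $\norm h_2=L'|y|$. Add independent centered noise of variance $(L^2-L'^2)|y|^2$. The new step is admissible for $(\mu,L)$, and it has $\E V_P(x^+,x)>V_P(x,x')$ for every $P\succ0$. By Lemma~\ref{lem:step}, \eqref{eq:lmi} has no solution at $r=1$.

Apply Proposition~\ref{prop:ext} with $\rho=1$. For each $\alpha\in[0,\alpha_0]$, the orbit stays in a compact set on which $|w|=\alpha c_1$. The chain is Feller, so any weak limit of the Ces\`aro averages of its laws is invariant and is carried by that set. These sets are disjoint for different $\alpha$. Finally, the orbits with $\alpha=\alpha_0$ and $\alpha=0$ differ by $x_k=(0,\alpha_0W_k)$. This vector has constant norm and a constant nonzero coordinate sum, which proves the last claim.
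\end{proof}

A specific choice of $P$ gives a closed-form interval that improves \eqref{eq:wu} for all parameter values.

\begin{corollary}[A closed-form interval]\label{cor:explicit}
We have $r_\star<1$ whenever, for some $\lambda>0$,
\begin{equation}
 \gamma<\min_{a\in\{\mu,L\}}\frac{2a\delta^2}{\delta(1+\lambda)L^2+\beta^2(\beta+\lambda)^2a^2/\{\lambda(1+\beta)\}}.
 \label{eq:explicit}
\end{equation}
At $\lambda=\beta^2$, the right side is strictly larger than $\Gamma_{\NAG}$.
\end{corollary}

\begin{proof}
Take $V_P=(y+\beta^2v)^2+\lambda v^2$. By \eqref{eq:slow}, the quadratic form of $P-\cT_a(P)$ is
\[
 \{2\tau a-\tau^2(1+\lambda)L^2\}y^2+2\tau a\beta(\beta+\lambda)yv+\lambda(1-\beta^2)v^2.
\]
Its last coefficient is positive, and \eqref{eq:explicit} makes its determinant positive. At $\lambda=\beta^2$, the denominator in \eqref{eq:explicit} is $\delta(1+\beta^2)L^2+\beta^2(1+\beta)a^2$. This is at most $L^2(1-\beta+2\beta^2)$, with equality only for $a=L$.
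\end{proof}

The full region can be much larger. At $(\mu,L,\beta,\gamma)=(1,1.5,0.9,0.3)$, the matrix with $P_{11}=100$, $P_{12}=-64$, $P_{22}=51$ makes both $P-\cT_a(P)$ positive definite. This step is about $58\,\Gamma_{\NAG}$.

\section{Extremal finite-sum losses}

\begin{proposition}[Realization of a prescribed rate]\label{prop:ext}
Let $\gamma L<\ell_\beta$, $\rho>\spr A(L)$ and $p>1$. Suppose \eqref{eq:lmi} has no solution at $r=\rho$. Then there is a model in $\cM_p$, with $C^\infty$ losses and $X_0$ uniform on a finite set, that has the following property. For a splitting $\theta=(t,w)$, states $z^0,z^1$, and constants $\alpha_0,c_1>0$ and $c_2\neq0$, the orbit from $z^0+\alpha z^1$ satisfies
\[
 \Theta_k=(T_k,\alpha W_k),\qquad |W_k|=c_1\rho^k,\qquad \ip\one{W_k}=c_2\rho^k
\]
for every data sequence, whenever $k\geq-1$ and $0\leq\alpha\max\{1,\rho^k\}\leq\alpha_0$. Here $\one$ is the all-ones vector, $T_k$ and $W_k$ do not depend on $\alpha$, and $T_k$ is uniformly bounded.
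\end{proposition}

The vector $W_k$ will be a finite moving average of random coordinate directions. Duality supplies its weights. The Hessian that sustains it must depend on the recent directions, and the block $T_k$ records them.

\subsection{Weights from duality}

For a finitely supported real sequence $\xi=(\xi_j)_{j\geq-1}$ and $j\geq0$, put
\[
 \upsilon_j=(1+\beta)\xi_j-\beta\xi_{j-1},\qquad \eta_j=(\upsilon_j-\xi_{j+1})/\gamma.
\]
Define $\mathbf y=(\rho^{-j}\upsilon_j)_{j\geq0}$, $\mathbf h=(\rho^{-j}\eta_j)_{j\geq0}$ and $\sigma=-\rho\xi_0/\gamma$.

\begin{lemma}\label{lem:weights}
Under the hypotheses of Proposition~\ref{prop:ext}, there is such a sequence with $\xi_{-1}=0$ and
\begin{equation}
 \ip{\mathbf h-\mu\mathbf y}{\mathbf h-L\mathbf y}<0,\qquad \sigma^2+|\mathbf h|^2-L^2|\mathbf y|^2<0.
 \label{eq:weights}
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. The joint range of two quadratic forms on a real vector space is a convex cone \citep{Dines41}. Separating it from the open negative quadrant gives $\lambda_1,\lambda_2\geq0$, not both zero, such that
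\begin{equation}
 J(\xi):=\sum_{j\geq0}\rho^{-2j}\phi(\upsilon_j,\eta_j)\geq-\lambda_2\rho^2\xi_0^2/\gamma^2
 \quad\text{whenever }\xi_{-1}=0,
 \label{eq:J}
\end{equation}
where $\phi(\upsilon,\eta)=\lambda_1(\eta-\mu\upsilon)(\eta-L\upsilon)+\lambda_2(\eta^2-L^2\upsilon^2)$. For $z\in\R^2$, define
\[
 V(z)=\sup\{-J(\xi):\xi\text{ finitely supported},\ (\xi_0,\xi_{-1})=z\}.
\]
Prepending a zero to $\xi$ gives a sequence $\xi'$ to which \eqref{eq:J} applies, and $J(\xi')-\rho^{-2}J(\xi)$ depends only on $z$. Hence $V(z)$ is finite. Over sequences of a fixed length, the supremum is a finite partial maximum of a quadratic form, so it is a quadratic form in $z$. Letting the length grow shows that $V=V_P$ for a symmetric $P$. By \eqref{eq:J}, $\gamma^2P_{11}\leq\lambda_2\rho^2$.

Restricting the supremum to sequences with $\eta_0=a\upsilon_0$ gives
\begin{equation}
 V(z)\geq-\phi(1,a)(c^\trans z)^2+\rho^{-2}V(A(a)z).
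 \label{eq:diss}
\end{equation}
For $a\in\{\mu,L\}$ we have $-\phi(1,a)=\lambda_2(L^2-a^2)$. Together with the bound on $P_{11}$, this yields $\cT_a(P)\preceq\rho^2P$.

Now choose $a\in(\mu,L)$ so close to $L$ that $\spr A(a)<\rho$. Then $\phi(1,a)<0$ and $\rho^{-2n}V(A(a)^nz)\to0$. Iterating \eqref{eq:diss} gives
\[
 V(z)\geq-\phi(1,a)\sum_{j\geq0}\rho^{-2j}\{c^\trans A(a)^jz\}^2.
\]
If $c^\trans z=0$, then $c^\trans A(a)z=-\beta z_1$, so the first two terms vanish together only at $z=0$. Thus $P\succ0$ solves \eqref{eq:lmi} at $r=\rho$, a contradiction.
\end{proof}

\subsection{Quadratic coordinates as a memory}

Let $b_j(a)=c^\trans A(a)^je_1$, where $e_1=(1,0)^\trans$. This is the look-ahead value of a coordinate with curvature $a$, $j$ steps after a unit impulse. For $0<\gamma a<\ell_\beta$, the sequence $b(a)=(b_j(a))_{j\geq0}$ lies in $\ell^1$.

\begin{lemma}\label{lem:memory}
Let $\mathcal I\subset(0,\ell_\beta/\gamma)$ be a nonempty open interval and $N\geq0$. There are $a_1,\dots,a_n\in\mathcal I$, linear forms $\Lambda_0,\dots,\Lambda_N$ on $\R^n$, and $M<\infty$ such that, for every $\kappa\in\{0,1\}^{\mathbb N_0}$, the vector $t=(\sum_jb_j(a_s)\kappa_j)_{s=1}^n$ satisfies
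\begin{equation}
 |t|\leq M,\qquad |\Lambda_j(t)-\kappa_j|\leq1/4\quad(0\leq j\leq N).
 \label{eq:decode}
\end{equation}
\end{lemma}

\begin{proof}
It suffices to show that the $b(a)$, $a\in\mathcal I$, span a dense subspace of $\ell^1$. We can then approximate each of the first $N+1$ unit sequences within $1/4$.

Let $(f_j)$ be a bounded real sequence orthogonal to all these $b(a)$. On the Banach algebra $\mathcal W$ of power series with summable coefficients, define $f(\sum_jp_j\zeta^j)=\sum_jf_jp_{j+1}$. Put $q=1-\gamma a$ and $\pi(\zeta)=(1+\beta)\zeta-\beta\zeta^2$. The series $F_q=\sum_jb_j(a)\zeta^{j+1}$ satisfies $F_q=\pi\cdot(1+qF_q)$ by the recursion. Hence, for $q\in(1-\ell_\beta,1)$, the element $1-q\pi$ has inverse $1+qF_q$ in $\mathcal W$, and $F_q=\pi(1-q\pi)^{-1}$ is real-analytic in $q$.

The function $f(F_q)$ vanishes on a subinterval, so it vanishes on all of $(1-\ell_\beta,1)$. This interval contains $0$. Expanding there gives $f(\pi^k)=0$ for $k\geq1$, and $f(1)=0$ by definition.

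Let $R=(1+\beta)/(2\beta)>1$. On the disc $|\zeta|<R$ we have $\zeta=R-\sqrt{R^2-\pi(\zeta)/\beta}$, with the principal root. By Runge's theorem, that root is a locally uniform limit of polynomials on $\mathbb C\setminus(-\infty,0]$. So each $\zeta^j$ is a locally uniform limit on the disc of polynomials in $\pi$. Since $R>1$, Cauchy's estimates give convergence in $\mathcal W$. Therefore $f=0$, and density follows from the Hahn--Banach theorem.
\end{proof}

We say that any $t\in\R^n$ satisfying \eqref{eq:decode} \emph{encodes} the word $(\kappa_0,\dots,\kappa_N)$. The vectors that encode different words form disjoint compact sets.

\subsection{Construction of the loss}

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
Since $\cM_p$ shrinks as $p$ grows, we may assume $p\geq2$. Take $\xi$ from Lemma~\ref{lem:weights}. The inequalities \eqref{eq:weights} are strict. We may therefore perturb $\xi_0$ so that $c_2:=\sum_j\rho^{-j}\xi_j\neq0$, and choose $\mu<\mu'<L'<L$ so that \eqref{eq:weights} holds for $(\mu',L')$. Fix $N$ with $\xi_j=0$ for $j\geq N$, and regard $\mathbf y,\mathbf h$ as vectors in $\R^{N+1}$.

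Lemma~\ref{lem:sector} gives a symmetric $B$ with spectrum in $[\mu',L']$ and $B\mathbf y=\mathbf h$. Let $Q=L'^2I-B^2\succeq0$, so that $\ip{\mathbf y}{Q\mathbf y}>\sigma^2$. Put $\psi=\sigma Q\mathbf y/\ip{\mathbf y}{Q\mathbf y}$. The Cauchy--Schwarz inequality for $Q$ gives $\psi\psi^\trans\preceq Q$. Thus
\begin{equation}
 \ip\psi{\mathbf y}=\sigma,\qquad B^2+\psi\psi^\trans\preceq L'^2I.
 \label{eq:psi}
\end{equation}

\emph{Step 1: cells and histories.}
Let $X_0$ be uniform on $\{1,\dots,D\}$, with $D$ chosen below. Form $D$ blocks, each consisting of $N+2$ ordered \emph{cells}. Cell $l$ carries coordinates $t_l\in\R^n$ and $w_l\in\R$, where $n$ comes from Lemma~\ref{lem:memory} with $\mathcal I=(\mu',L')$. Write $t^i$ for the $t$-coordinates of block $i$, and $\mathbf e_l$ for the unit vectors of the $w$-space.

A \emph{history} is a tuple $\omega=(\omega_0,\dots,\omega_N)$ of distinct cells. Let $\iota(\omega,i)$ be the first cell of block $i$ that does not occur in $\omega$. Let $U_\omega$ be the set of $t$ such that $t_l$ encodes $(\one\{\omega_j=l\})_{j=0}^N$ for every cell $l$. The sets $U_\omega$ are compact and disjoint. Choose $[0,1]$-valued functions $\chi_\omega\in C_c^\infty$ with disjoint supports and with $\chi_\omega=1$ near $U_\omega$.

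Consider one block and an assignment of words to its cells in which at least one word is zero. The vectors encoding this assignment form a compact set, and these finitely many sets are disjoint. Choose $\Phi\in C_c^\infty(\R^{n(N+2)})$ which, near each such set, equals the sum of the coordinates of the first cell with word zero. The function $\Phi$ does not depend on $D$. For $t\in U_\omega$, the gradient of $t\mapsto\Phi(t^i)$ is $\one$ on cell $\iota(\omega,i)$ and zero on all other cells.

\emph{Step 2: random curvature.}
Let $E_\omega$ be the isometry with columns $\mathbf e_{\omega_0},\dots,\mathbf e_{\omega_N}$. With $\iota=\iota(\omega,i)$, set
\[
 B_\omega=E_\omega BE_\omega^\trans+\mu'(I-E_\omega E_\omega^\trans),\qquad
 \psi_\omega=E_\omega\psi,\qquad
 H_{\omega,i}=B_\omega+\mathbf e_\iota\psi_\omega^\trans+\psi_\omega\mathbf e_\iota^\trans.
\]
Because $\mathbf e_\iota$ is orthogonal to the range of $E_\omega$,
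\begin{equation}
 H_{\omega,i}E_\omega\mathbf y=E_\omega\mathbf h+\sigma\mathbf e_\iota.
 \label{eq:H}
\end{equation}
For any vector $v$,
\[
 H_{\omega,i}v=\{(B_\omega v-\mu'v_\iota\mathbf e_\iota)+\ip{\psi_\omega}v\mathbf e_\iota\}+v_\iota(\mu'\mathbf e_\iota+\psi_\omega).
\]
The vector $B_\omega v-\mu'v_\iota\mathbf e_\iota$ is $B_\omega v$ with coordinate $\iota$ set to zero. By \eqref{eq:psi}, the term in braces therefore has norm at most $L'|v|$. The last term has norm at most $2L'|v_\iota|$. The cells $\iota(\omega,i)$ are distinct for distinct $i$, so $\norm{v_{\iota(\omega,X_0)}}_p\leq D^{-1/p}|v|$. Using also $v^\trans H_{\omega,i}v=v^\trans B_\omega v+2v_\iota\ip{\psi_\omega}v$, we obtain
\begin{equation}
 \norm{H_{\omega,X_0}v}_p\leq L'(1+2D^{-1/p})|v|,\qquad
 \E H_{\omega,X_0}\succeq(\mu'-2L'D^{-1/p})I.
 \label{eq:Hbounds}
\end{equation}

\emph{Step 3: the loss.}
Fix a smooth $\varphi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\eps<1$, put $\varphi(w)=\varphi_0\{\eps\log(|w|/\eps)\}$, with $\varphi(0)=1$. This smooth function equals $1$ for $|w|\leq\eps e^{-1/\eps}$ and $0$ for $|w|\geq\eps$. Moreover $|w||\nabla\varphi|+|w|^2\norm{\nabla^2\varphi}=O(\eps)$ uniformly. Let $K$ act as $\diag(a_1,\dots,a_n)$ on each $t_l$, and define
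\[
 g(t,w,i)=\frac12t^\trans Kt-\frac1\gamma\Phi(t^i)+\frac{\mu'}2|w|^2
 +\frac{\varphi(w)}2\sum_\omega\chi_\omega(t)\,w^\trans(H_{\omega,i}-\mu'I)w.
\]
In the Hessian of the last summand, every term in which $\varphi$ or $\chi_\omega$ is differentiated is $O(\eps)$. At most one support of a $\chi_\omega$ contains $t$. Hence
\[
 \nabla^2g(t,w,i)=\diag\{K,\ (1-\lambda)\mu'I+\lambda H_{\omega,i}\}-\gamma^{-1}\nabla^2\{\Phi(t^i)\}+O_D(\eps),
\]
uniformly in $(t,w,i)$. Here $\lambda\in[0,1]$ and $\omega$ depend on $(t,w)$ but not on $i$.

The first matrix satisfies both bounds in \eqref{eq:Hbounds}, by convexity and Minkowski's inequality in $L^{p/2}$. The second matrix is bounded independently of $D$ and acts only on block $i$. Applied to a fixed $v$, with $i=X_0$, it has $L^p$ norm at most $CD^{-1/p}|v|$, with $C$ independent of $D$. Choose $D$ large and then $\eps$ small. Then
\[
 \E\nabla^2g(\theta,X_0)\succeq\mu I,\qquad \norm{\nabla^2g(\theta,X_0)v}_p\leq L|v|\qquad\text{for all }\theta,v.
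\]
Integration along segments shows that the model belongs to $\cM_p$.

\emph{Step 4: the orbits.}
Fix distinct cells $I_0,\dots,I_{-N}$. For $k\geq0$, define $\omega^k=(I_k,\dots,I_{k-N})$ and $I_{k+1}=\iota(\omega^k,X_{k+1})$. Each $\omega^k$ is a history. For $k\geq-1$, put
\[
 T_{k,l,s}=\sum_{j=0}^{k+N}e_1^\trans A(a_s)^je_1\,\one\{I_{k-j}=l\},\qquad
 W_k=\sum_{j=0}^{N-1}\rho^{k-j}\xi_j\,\mathbf e_{I_{k-j}}.
\]
Then $T_k$ is uniformly bounded, $\ip\one{W_k}=c_2\rho^k$, and $|W_k|=c_1\rho^k$ with $c_1^2=\sum_j\rho^{-2j}\xi_j^2$. The values at $k=0,-1$ are deterministic and define $z^0$ and $z^1$. It remains to check that $(T_k,\alpha W_k)$ solves \eqref{eq:nag}.

For $k\geq0$, the look-ahead value of $T_{k,l,s}$ is $\sum_jb_j(a_s)\one\{I_{k-j}=l\}$. By Lemma~\ref{lem:memory}, the $t$-part of $Y_k$ lies in $U_{\omega^k}$, where every $\chi_\omega$ is locally constant. The gradient step therefore multiplies coordinate $(l,s)$ of $Y_k$ by $1-\gamma a_s$ and adds $\one\{I_{k+1}=l\}$. The result is $T_{k+1,l,s}$.

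The $w$-part of $Y_k$ is $\alpha\rho^kE_{\omega^k}\mathbf y$. If $\alpha\rho^k\leq\alpha_0:=\eps e^{-1/\eps}/(2|\mathbf y|)$, then $\varphi=1$ near this point. By \eqref{eq:H}, the gradient step gives
\[
 \alpha\rho^k\{E_{\omega^k}(\mathbf y-\gamma\mathbf h)-\gamma\sigma\mathbf e_{I_{k+1}}\}
 =\alpha\sum_{j=0}^N\rho^{k-j}\xi_{j+1}\mathbf e_{I_{k-j}}+\alpha\rho^{k+1}\xi_0\mathbf e_{I_{k+1}}
 =\alpha W_{k+1}.\qedhere
\]
\end{proof}

\section{Finite \texorpdfstring{$p$}{p}th moments at arbitrary momentum}

Define
\[
 R_p(t)=\begin{cases}2^{2-p}t^p,&1<p<2,\\(1+t)^p-1-pt,&p\geq2,\end{cases}
 \qquad
 \bar\gamma_p=\begin{cases}\{\mu/(8L^p)\}^{1/(p-1)},&1<p<2,\\ \mu/\{8(p-1)L^2\},&p\geq2.\end{cases}
\]
We use the power inequality of \citet{LLRW26}, in the form proved in \citet[Appendix~A and proof of Theorem~5.5]{Wu26}. If $z$ is deterministic with $|z|\leq1$, and $\norm\zeta_p\leq t$, then $\E|z+\zeta|^p\leq|z|^p+p|z|^{p-2}\ip z{\E\zeta}+R_p(t)$. By convexity of $|\cdot|^p$, this implies
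\begin{equation}
 \E|z+\zeta|^p\leq|z+\E\zeta|^p+R_p(t).
 \label{eq:power}
\end{equation}
We can thus treat the mean update separately, using Lemma~\ref{lem:sector}.

\begin{theorem}[Explicit $L^p$ contraction]\label{thm:lp}
Let $p>1$, $\gamma L\leq\delta^2/2$ and $V_k=|y_k+\beta^2v_k|^2+\beta^2|v_k|^2$. Every model of $\cM_p$ satisfies $\E(V_{k+1}^{p/2}\mid\cF_k)\leq r^pV_k^{p/2}$, where
\begin{equation}
 r^p=\Big(1-\frac{\tau\mu}{1+\beta\tau\mu/2}\Big)^p+R_p\{(1+\beta^2)\tau L\}.
 \label{eq:rp}
\end{equation}
In particular, $r\leq1-\gamma\mu/(5\delta)$ whenever
\[
 \gamma\leq\bar\Gamma_p:=\min\{\delta^2/(2L),\ \delta\bar\gamma_p\}.
\]
\end{theorem}

\begin{proof}
Put $w=(y+\beta^2v,\beta v)$, $e=(1,-\beta)^\trans$ and $S=\diag(1,-\beta)$, with $2\times2$ matrices acting blockwise. Then $V=|w|^2$ and $y=e^\trans w$. By \eqref{eq:slow}, changing the sign of the second block of $w^+$ gives $Sw-\tau e\otimes h$. In an eigenbasis of the matrix $B$ from Lemma~\ref{lem:sector}, the mean of this vector is given by the symmetric matrices
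\[
 M(\alpha)=S-\alpha ee^\trans,\qquad \tau\mu\leq\alpha\leq\tau L\leq\delta/2.
\]
These decrease with $\alpha$. Let $\eps=\tau\mu/(1+\beta\tau\mu/2)\leq\delta/2$. The matrix $(1-\eps)I-M(\tau\mu)$ has a positive lower-right entry and determinant $\eps\beta\tau\mu(\delta-\eps)/2>0$. Also
\[
 (1-\eps)I+M(\delta/2)\succeq\diag(1,\delta/2)-(\delta/2)ee^\trans\succeq0,
\]
because $\delta/2+\beta^2\leq1$. Hence every $M(\alpha)$ has norm at most $1-\eps$. If $w=0$, then $h=0$. Otherwise scale to $|w|=1$. Then $|Sw|\leq1$ and $\norm{\tau e\otimes h}_p\leq(1+\beta^2)\tau L$, so \eqref{eq:power} gives \eqref{eq:rp}.

Now let $\tau\leq\bar\gamma_p$. Since $\beta\tau\mu/2\leq\beta\delta/4\leq1/16$, we have $\eps\geq16\tau\mu/17$. For $p<2$, we use $(1-\eps)^p\leq1-\eps$ and $R_p(2\tau L)=4(\tau L)^p\leq\tau\mu/2$. For $p\geq2$, we have $(p-1)\eps\leq1/8$ and $2(p-1)\tau L\leq1/4$, so Taylor's formula gives
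\[
 (1-\eps)^p\leq1-\tfrac{15}{17}p\tau\mu,\qquad
 R_p(2\tau L)\leq2\exp(1/4)\,p(p-1)\tau^2L^2\leq\tfrac13p\tau\mu.
\]
In both cases $r^p\leq1-p\tau\mu/5\leq(1-\tau\mu/5)^p$.
\end{proof}

For example, take $(\mu,L,\beta,p)=(1,1.5,0.9,1.4)$ and $\tau\leq0.02$. Then \eqref{eq:rp} is at most $(1-\tau/1.009)^{1.4}+2^{0.6}(2.715\tau)^{1.4}$. This convex function equals $1$ at zero and is below $0.999$ at $0.02$. So every $\gamma\leq0.002$ is certified, compared with $1.54\times10^{-10}$ in \citet[Remark~5.6]{Wu26}.

Recall that $\Gamma_p$ is the supremum of the $\Gamma$ such that every model of $\cM_p$ is $L^p$ GMC at every step $0<\gamma<\Gamma$.

\begin{theorem}[Sharp step-size thresholds]\label{thm:sharp}
Let $p>1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item For fixed $\mu<L$, we have $\Gamma_p/(1-\beta)^2\to(\sqrt L-\sqrt\mu)^{-2}$ as $\beta\uparrow1$.
\item There is $C_p$, depending only on $p$, such that $\bar\Gamma_p\leq\Gamma_p\leq C_p\bar\Gamma_p$ for all $0<\beta<1$ and $L\geq2\mu$.
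\item For fixed $\beta$, we have $\Gamma_2\sim2\mu(1-\beta)/L^2$ as $L/\mu\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\gamma=\vartheta\delta^2$. For fixed $\vartheta,s>0$, formula \eqref{eq:Psi} gives
\[
 \delta^{-4}\Psi(s\delta^2/2)\longrightarrow s^2+s-\vartheta(\mu+L)s+\vartheta^2\mu L\qquad(\delta\downarrow0).
\]
At $s=\vartheta\sqrt{\mu L}$, the limit is $s\{1-\vartheta(\sqrt L-\sqrt\mu)^2\}$. If $\vartheta>(\sqrt L-\sqrt\mu)^{-2}$, Theorem~\ref{thm:main}(c) therefore gives $\Gamma_p\leq\vartheta\delta^2$ for all small $\delta$.

For the lower bound, fix $\vartheta_0$ with $1/(2L)<\vartheta_0<(\sqrt L-\sqrt\mu)^{-2}$. For small $\delta$, Theorem~\ref{thm:lp} covers all $\vartheta\leq1/(2L)$. For $\vartheta\in[1/(2L),\vartheta_0]$, put
\[
 \omega=\tfrac12\max\{1,\sqrt\vartheta(\sqrt L+\sqrt\mu)\},\qquad U=|v+y/2|^2+\omega^2|y|^2.
\]
For $a\in[\mu,L]$ we have $\omega-\frac12<\sqrt{\vartheta a}<\omega+\frac12$, that is, $|\omega^2+\frac14-\vartheta a|<\omega$. By compactness, $|\omega^2+\frac14-\vartheta a|\leq(1-\eps_0)\omega$ for some $\eps_0>0$, uniformly in $(\vartheta,a)$. By \eqref{eq:slow},
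\[
 y^+=y+\beta^2\delta v-(1+\beta)\vartheta\delta^2h,\qquad v^+=v-\delta(v+\vartheta h).
\]
For scalars and $h=ay$, it follows uniformly that
\[
 U^+=U-\delta\{U-2(\omega^2+\tfrac14-\vartheta a)\,y\,(v+y/2)\}+O(\delta^2)U\leq\{1-\eps_0\delta+O(\delta^2)\}U.
\]
By Lemma~\ref{lem:sector}, the same bound holds for the mean update in any dimension. In the norm $U^{1/2}$, the centered part of the update has $L^p$ norm $O(\delta)U^{1/2}$. So \eqref{eq:power} gives
\[
 \E(U^+)^{p/2}\leq\{1-p\eps_0\delta/2+O(\delta^{\min\{p,2\}})\}U^{p/2}.
\]
Since $p>1$, the factor is below one for small $\delta$. Hence $\Gamma_p\geq\vartheta_0\delta^2$ for all small $\delta$.

(b) The lower bound is Theorem~\ref{thm:lp}. By scaling, $L\Gamma_p$ depends only on $p$, $\beta$ and $L/\mu$. It is nonincreasing in $L/\mu$, and it is at most $\ell_\beta\leq2$. Part (a) with $L/\mu=2$ therefore gives $\Gamma_p\leq C_p\delta^2/L$ for all $\beta$ and all $L\geq2\mu$. It remains to show $\Gamma_p\leq C_p\delta\bar\gamma_p$. We use scalar losses $g(\theta,X)=X\theta^2/2$.

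For $p\geq2$, let $X$ take the values $\pm L$ with mean $\mu$. By \citet[Theorem~10.9]{Wu26}, this model is $L^2$ GMC only if $\gamma$ is below the positive root $\Gamma_{\rm sc}$ of
\[
 2\mu(1-\beta^2)-\{(1+\beta)L^2-2\beta(1+2\beta)\mu^2\}\gamma-\beta(1+2\beta)\mu L^2\gamma^2.
\]
The expression in braces is at least $(1+\beta)(L^2-3\mu^2)$. Since $L^p$ GMC implies $L^2$ GMC,
\begin{equation}
 \Gamma_p\leq\Gamma_{\rm sc}\leq\frac{2\mu\delta}{L^2-3\mu^2}\leq\frac{8\mu\delta}{L^2}.
 \label{eq:scalar}
\end{equation}

For $p<2$, put $M=(L^p/\mu)^{1/(p-1)}$, so that $1/M=8^{1/(p-1)}\bar\gamma_p$. If $\mu/M>\delta/6$, then $\delta^2/L<6\delta/M$, and the bound already proved suffices. Otherwise take $\gamma=6\delta/M$. Let $X=M$ (a \emph{hit}) with probability $\mu/M$, and $X=0$ otherwise. This model belongs to $\cM_p$.

Use the coordinates $w$ from the proof of Theorem~\ref{thm:lp}, started at $(1,0)$. A step without a hit fixes $w_1$ and multiplies $w_2$ by $\beta$. In the cone $|w_2|\leq|w_1|/2$ we have $|y|\geq|w_1|/2\geq|w_2|$. A hit from this cone gives
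\[
 |w_1^+|=|w_1-6y|\geq4|y|\geq2|w_1|,\qquad |w_2^+|\leq7|y|\leq\tfrac74|w_1^+|.
\]
With probability at least $1/2$, the next $\lceil2/\delta\rceil\leq3/\delta$ steps contain no hit. They then return the state to the cone, since $\beta^{2/\delta}\leq\exp(-2)<2/7$. Thus $\sup_k|w_k|\geq2^n$ with probability at least $2^{-n}$, where $w_k$ denotes the state at time $k$. It follows that $\sum_k\E|w_k|^p\geq\E\sup_k|w_k|^p=\infty$. This excludes GMC, so $\Gamma_p\leq6\delta/M$.

(c) The upper bound is \eqref{eq:scalar}. For the lower bound, take $\lambda=\sqrt{\mu/L}$ in \eqref{eq:explicit}. The term with $a=\mu$ is asymptotic to $2\mu\delta/L^2$. The term with $a=L$ has the larger order $\lambda/L$.
\end{proof}

\begin{remark}[The safe steps need not form an interval]
Suppose $\mu^2<L^2<9\mu^2/8$. At $\gamma=\mu/L^2$, the SGD map contracts in $L^2$ by the factor $q=\sqrt{1-\mu^2/L^2}<1/3$. Since $(1+2\beta)q<1$, every model of $\cM_2$ is GMC at this step, for every $\beta$ \citep[Proposition~3.3]{Wu26}. For $\beta$ near one, the proof of Theorem~\ref{thm:sharp}(a) gives a smaller step with $\Delta<0$. Reducing the step size can therefore destroy uniqueness of the invariant law.
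\end{remark}

\section{The exact region for monotone operators}

The contraction theorems of \citet{Wu26} also apply when $G$ is not a gradient. That larger class has its own exact region. Put $q^2=1-2\gamma\mu+\gamma^2L^2$, with $q>0$.

\begin{theorem}[Operators]\label{thm:op}
The recursion \eqref{eq:nag} is $L^2$ GMC for all random fields $G$ satisfying Assumptions~\ref{ass:mono}--\ref{ass:lip} with $p=2$ if and only if
\begin{equation}
 q<1,\qquad \beta(1+\beta)^2\gamma^2L^2q^2<(1-q^2)\{1-q^2+(1+\beta)\delta^2q^2\}.
 \label{eq:op}
\end{equation}
\end{theorem}

\begin{proof}
On $\R^2\cong\mathbb C$, let $G(\theta)=a\theta$ with $a=\mu+i\sqrt{L^2-\mu^2}$. The characteristic polynomial is $z^2-t\{(1+\beta)z-\beta\}$, where $t=1-\gamma a$ and $|t|=q$. If $q>1$, Rouch\'e's theorem leaves only one root in the unit disc. If $q\leq1$, the Schur--Cohn test shows that stability is equivalent to $(1+\beta)q|1-\beta t|<1-\beta^2q^2$. Square this and use $|1-\beta t|^2=\delta(1-\beta q^2)+\beta\gamma^2L^2$. The result is \eqref{eq:op}. So this rotation is stable exactly under \eqref{eq:op}, which proves necessity.

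Assume \eqref{eq:op}. For symmetric $P$ and $\lambda_1,\lambda_2\geq0$, consider the quadratic form in $(x^+,x,x')$ given by
\[
 V_P(x^+,x)-V_P(x,x')+\lambda_1(q^2|y|^2-|x^+|^2)+\lambda_2(\gamma^2L^2|y|^2-|y-x^+|^2).
\]
Under the assumptions, both expressions multiplying $\lambda_1,\lambda_2$ have nonnegative conditional mean. If one of these forms is negative definite, then $\E V_P(x^+,x)\leq V_P(x,x')-\eps(|x|^2+|x'|^2)$ for some $\eps>0$ and every $G$. Summing along the stable rotation shows $P\succ0$, and GMC follows.

Otherwise, separation gives a nonzero positive-semidefinite matrix that pairs nonnegatively with all these forms. Realize it as the Gram matrix of vectors $x^+,x,x'$. After rescaling, they are unit vectors with
\[
 \ip{x^+}x=\ip x{x'}=1-u,\qquad q^2\nu(u)\geq1,\qquad |y-x^+|^2\leq\gamma^2L^2\nu(u).
\]
Since $\ip{x^+-2x+x'}x=-2u$,
\[
 |y-x^+|^2=\beta|x^+-2x+x'|^2+2\delta^2u\geq4\beta u^2+2\delta^2u.
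\]
So $F(u):=4\beta u^2+2\delta^2u-\gamma^2L^2\nu(u)\leq0$. Also $u\geq u_0$, where $u_0>0$ solves $q^2\nu(u_0)=1$. But $F$ is convex, $F(0)<0$, and \eqref{eq:op} says $F(u_0)>0$. This is a contradiction.
\end{proof}

Put $\gamma=\vartheta\mu/L^2$ and let $L/\mu\to\infty$. Then \eqref{eq:op} reduces to $\vartheta<2\delta^2/(1-\beta+2\beta^2)$, which is \eqref{eq:wu}. So \eqref{eq:wu} is asymptotically exact for ill-conditioned operators, and the gain in Theorem~\ref{thm:sharp}(c) comes from the gradient structure.

\section{Stationarity and limit theory}

\begin{corollary}
Consider a model of $\cM_p$. Suppose that $p=2$, $\gamma L<\ell_\beta$ and $\Delta>0$, or that $p>1$ and $\gamma\leq\bar\Gamma_p$. Then \eqref{eq:nag} has a unique invariant law and a causal stationary solution $(\Theta_k^\circ)$ in $L^p$ with geometrically decaying physical dependence. If $p\geq2$, then from every deterministic initial pair,
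\[
 n^{-1/2}\sum_{k=1}^n(\Theta_k-\E\Theta_0^\circ)\ \Rightarrow\ N\Big(0,\sum_{j\in\mathbb Z}\Cov(\Theta_0^\circ,\Theta_j^\circ)\Big).
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} or Theorem~\ref{thm:lp} gives a conditional one-step $L^p$ contraction in a fixed norm. By Assumption~\ref{ass:lip}, one step from a deterministic state lies in $L^p$. These are the hypotheses of the backward construction in \citet[Lemma~B.1]{Wu26}, which gives the stationary solution and geometric coupling to it. Every orbit then converges in law to the stationary law, so that law is unique. The proofs of Proposition~9.1 and Theorem~9.3 of that paper use only these facts, and they give the remaining claims.
\end{proof}

By Theorem~\ref{thm:main}(c), both uniqueness and this central limit theorem fail for some model of $\cM_p$ whenever $\Delta<0$.

\section{Discussion and extensions}

In mean square, a single quadratic norm loses nothing over the class. Multistep arguments and nonquadratic metrics cannot improve the worst-case rate or enlarge the region in which a common rate exists. At high momentum, the first loss of contraction comes from curvature that varies with the state, and its asymptotic location is the same for every moment order.

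Some questions remain. On the boundary $\Delta=0$, we exclude a rate common to the class but do not decide whether each model contracts at its own rate. The extremal losses have high dimension and discrete data, so the region may be larger in a fixed dimension, and noise with a density may restore uniqueness. For $p\neq2$ and fixed $\beta$, we determine the threshold only up to a constant, and at small $\beta$ the Perron criterion of \citet{Wu26} can give a better constant than Theorem~\ref{thm:lp}.

\end{document}
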